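# Discounted risk-averse mean field games on finite spaces: the sharp worst-case exponent for capturing closed-loop equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately, in the worst case, mean field games (MFGs) with random flows capture the closed-loop equilibria of $N$-player games ($N$pGs). States and actions are finite, and the transition laws of different actions have bounded likelihood ratios. Costs are discounted by $\beta<1$ and evaluated by nesting a law-invariant coherent risk measure that is dominated by some $L^r$ norm. Policies may depend arbitrarily on the history of all states. We introduce a coefficient $\Lambda(\theta)$ that combines the risk measure with the likelihood ratios, and let $\gamma$ be the largest $\theta\le\frac12$ with $\beta\Lambda(\theta)\le1$. For population-independent transitions and Lipschitz costs, we first show that every subgame perfect equilibrium lies within $O(N^{-1/2})$ of a mean field flow with exploitability $O(N^{-\gamma}\ln^2N)$. We then show that $\gamma$ cannot be increased, even for symmetric Markov equilibria. This holds for every such risk measure, every $\beta$, and every nontrivial full-support signal through which actions move the state. Thus the rate $N^{-1/2}$ gives way to a slower power when $\beta$ crosses an explicit threshold.

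## 1 Introduction

Mean field games (MFGs) were introduced in [HMC06, LL07] as tractable substitutes for $N$-player games ($N$pGs) with large $N$. The substitution needs to be justified in two directions. A mean field equilibrium (MFE) should yield an approximate equilibrium of the $N$pG; see [SBR18] for discrete time. Conversely, every equilibrium of the $N$pG should be visible in the MFG.

The second direction is delicate for closed-loop policies, because players who watch one another can also threaten one another. It was treated under monotonicity in [CDLL19]. Without monotonicity, Lacker [Lac20] proved, for nondegenerate diffusions on a finite horizon, that all limit points are weak MFEs, whose flows are random. His argument uses compactness and gives no rate. The conclusion can fail when deviations are perfectly detectable [DGG19] or when the cost is a long-run average [CR20].

Non-asymptotic results without uniqueness were obtained by Iseri and Zhang [IZ24] and by Cheng and Jaimungal [CJ23]. Both works use a finite horizon and require the policies to be continuous in the empirical measure, with a prescribed modulus. The second is our starting point. It measures the quality of the approximation by exploitability, and it allows the nested risk measures of [Rus10, CZ14]. Its error terms contain a factor $\bar c^{\,T}$, where $T$ is the horizon and $\bar c=1/\kappa$ for average value at risk at level $\kappa$.

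One might expect such a factor to be an artifact of the proof, and the true error on a finite state space to be the sampling error $N^{-1/2}$. We show that this is false for discounted games. The amplification is real, it competes with discounting, and the outcome determines the power of $N$.

Throughout, states and actions are finite, the risk measure is law invariant, coherent and dominated by an $L^r$ norm, and the likelihood ratios between actions are bounded. The exponent $\gamma\in(0,\frac12]$ is defined in (3.3). Our contributions are as follows.

1. We compare each player with a player in the same state who has no effect on the population. For every $\theta<\gamma$, the vector of differences between their values is bounded in $\ell^{1/\theta}$, uniformly in $N$, the history and the policies (Theorem 5.1). No continuity of policies, costs or transitions is needed.

2. Suppose also that transitions do not depend on the population and that costs are Lipschitz. Then every $N$-player scenario is within $O(N^{-1/2})$ of a random mean field flow whose total exploitability matches the players' average up to $O(N^{-\gamma}\ln N)$. For subgame perfect equilibria, the end exploitability of this flow is $O(N^{-\gamma}\ln^2N)$ (Theorem 5.2).

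3. The exponent is sharp. Fix the risk measure, $\beta$, and the laws of a nontrivial full-support signal through which actions move the state. For every $\theta\in(\gamma,\frac12]$ we construct one game that, for all large $N$, has an exact symmetric Markov perfect equilibrium which no mean field flow captures with error below $N^{-\theta}$ (Theorem 6.1).

For risk-neutral players, $\gamma=\frac12$ if and only if $\beta^2(1+\chi^2)\le1$, where $\chi^2$ is the largest chi-square divergence between the laws of two actions. For average value at risk at level $\kappa\le\frac12$ and likelihood ratios at most $K>1$, the worst-case exponent is
$$\gamma=\min\left\{\frac12,\ \frac{\ln(1/\beta)}{\ln(K/\kappa)}\right\}.$$
The effect of risk aversion can be large. Let $\beta=0.95$, and let the action shift the success probability of a binary signal from $0.45$ to $0.55$. Then $\gamma=\frac12$ for risk-neutral players, whereas $\gamma\approx0.016$ for $\kappa=0.05$.

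Section 2 explains the exponent informally and discusses related work. Sections 3 and 4 introduce the model and the exploitabilities. The upper bounds are stated in Section 5 and the lower bound in Section 6. Section 7 contains their proofs. Examples, technical results and a glossary are in the appendices.

## 2 Heuristics on the exponent

Nothing in this section is used in the proofs.

### 2.1 Derivation

Compare player $n$ with an *outside player*, who is in the same state and faces the same population, but whom nobody watches. Let $\Delta^n$ be the difference between their values. In a single period, the population cannot make $\Delta^n$ large for many players. Their shocks are independent, and Bessel's inequality bounds the sum of the squared effects. The population can create an effect of order $N^{-1/2}$ for everybody, or of order one for a few.

Over several periods, a threat against a few becomes a threat against all. Put every player on probation. In each period she stays on probation with probability $\kappa/K$ if she obeys, and with probability $\kappa$ otherwise. If all obey, only a few remain after $m=\ln N/\ln(K/\kappa)$ periods, and those can be given a penalty of order one.

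Average value at risk at level $\kappa$ treats a loss of probability $\kappa$ as certain. A player therefore values persistent disobedience at
$$\beta^m=N^{-\ln(1/\beta)/\ln(K/\kappa)},$$
and accepts costs of this order to obey. The outside player would not accept them.

Going back one period in this scheme multiplies the number of players on probation by $K/\kappa$, and each $\Delta^n$ by $\beta$. The $\ell^{1/\theta}$ norm of $(\Delta^n)_n$ is multiplied by $\beta(K/\kappa)^\theta$. In general, the largest possible factor is $\beta\Lambda(\theta)$. If it is below one, the norm stays bounded and the average of the $\Delta^n$ is $O(N^{-\theta})$.

### 2.2 Comments on related results

The fact that noise leaves few players pivotal underlies the anti-folk theorems of [Gre80, Sab90, FLP98, AS00, AS01]. In particular, [AS01] bounds the number of non-myopic players in a discounted repeated game. Lemma 7.1 adapts this idea to risk measures. Sugaya and Wolitzky [SW26] relate population size, discounting and monitoring precision in risk-neutral repeated games, and ask when cooperation is possible.

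A discount-dependent exponent also appears in Yardim, Goldman and He [YGH24, Theorem 3.6]. Their result concerns the opposite direction, in which an MFE policy is used in the $N$pG, and it comes from expanding population dynamics. For non-expansive dynamics they obtain $N^{-1/2}$. In our lower bound the transitions do not depend on the population, and the slow rate is caused by incentives.

Our construction uses probation to stretch a limited penalty, an idea from the economics of enforcement [Har88]. It also uses the visibility of a player in an almost empty state, as do the no-one-get-it game of [CJ23] and the example in [CF18, Section 7]. Here, however, no single transition reveals a deviation.

### 2.3 Technical concerns

*Risk measures.* The $L^1$-Lipschitz condition of [CJ23] is not assumed. Even when it holds, iterating it does not give the right exponent. We work in $L^{1/\theta}$ throughout.

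*Two exploitabilities.* Under risk aversion, small expected one-step losses need not give a comparably small overall loss, since rare states receive extra weight. We prove both the upper and the lower bound for both notions.

*Exactness.* The lower bound needs a game that does not depend on $N$, and an equilibrium that is exact at every history. The small cost of obeying, and the random choice of whom to penalize, must therefore be produced by the players themselves.

## 3 Setup and preliminaries

### 3.1 Preliminary notations

The state space $\mathbb X$ and the action space $\mathbb A$ are finite. We write $\mathcal P(\cdot)$ for probability vectors, $\|\cdot\|_1$ for the $\ell^1$ norm, and $\langle\psi,f\rangle$ for the integral of $f$ against $\psi$. For $\boldsymbol x\in\mathbb X^N$, let $\overline\delta_{\boldsymbol x}=\frac1N\sum_n\delta_{x^n}$. The letter $c$ denotes positive constants that do not depend on $N$, time or the policies.

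### 3.2 Controlled dynamics of the $N$pG

A *game* consists of $\mathbb X$, $\mathbb A$, an initial law $\mathring\xi$, transition laws $P_{x,\xi,a}\in\mathcal P(\mathbb X)$, and costs $C(x,\xi,a)\in[0,1]$. The discount factor $\beta\in(0,1)$ is fixed.

A *history* is a finite sequence $h=(\boldsymbol x_1,\dots,\boldsymbol x_t)$ in $\mathbb X^N$; actions are not observed. A *policy* $\mathfrak p^n$ assigns $\mathfrak p^n_h\in\mathcal P(\mathbb A)$ to every history. A *scenario* is a tuple $\mathfrak P=(\mathfrak p^1,\dots,\mathfrak p^N)$. It is *symmetric Markov* if $\mathfrak p^n_h$ is a function of $(t,x^n_t,\overline\delta_{\boldsymbol x_t})$, the same for all $n$.

Initial states are i.i.d. with law $\mathring\xi$. Given a history $h$ with last entry $\boldsymbol x$, the players act and move independently. The next state of player $n$ has law
$$q^n_h=\sum_a\mathfrak p^n_h(a)P_{x^n,\overline\delta_{\boldsymbol x},a}.$$
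We let $\boldsymbol X'$ have law $\bigotimes_nq^n_h$. The vector $\boldsymbol X'_{n,a}$ has the same product law with the $n$-th factor replaced by $P_{x^n,\overline\delta_{\boldsymbol x},a}$. The extended history is written $h\boldsymbol X'$.

Finally, $H_t$ is the random history under $\mathfrak P$, and $\xi^N_t$ and $\psi^N_t$ are the empirical state and state-action measures.

### 3.3 The risk measure

Let $\mathcal G$ be a nonempty family of concave nondecreasing functions $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. For bounded $Z\ge0$, set
$$\rho(Z)=\sup_{g\in\mathcal G}\int_0^\infty g(\mathbb P[Z>u])\,du,\tag{3.1}$$
and extend $\rho$ to bounded variables by translation. Then $\rho$ is law invariant, monotone, translation equivariant, positively homogeneous and subadditive. Conversely, every functional with these properties on $L^\infty$ of a standard atomless space has this form [Kus01, JST06].

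We write $\varphi(s)=\sup_{g\in\mathcal G}g(s)$ for the risk of a unit loss that has probability $s$.

### 3.4 State-action mean field flows

Arbitrary policies can turn individual noise into common noise, so flows must be allowed to be random. A *mean field flow* $\Psi$ consists of a filtered probability space $(\Omega,(\mathcal F_t)_{t\ge1},\mathbb P)$ and adapted action kernels $\overline{\mathfrak p}_t(a|x)$. They generate
$$\xi_1=\mathring\xi,\qquad \psi_t(x,a)=\xi_t(x)\overline{\mathfrak p}_t(a|x),\qquad \xi_{t+1}=\sum_{x,a}\psi_t(x,a)P_{x,\xi_t,a}.$$
A trivial filtration gives deterministic flows, as in [CJ23].

When comparing $\Psi$ with $\mathfrak P$, we assume that $\Omega$ carries a copy of the $N$-player process, coupled with $\Psi$ in any way. We then set
$$\operatorname{dist}(\mathfrak P,\Psi)=\sum_{t\ge1}\beta^{t-1}\,\mathbb E\|\psi^N_t-\psi_t\|_1 .$$

### 3.5 Technical assumptions

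The first two assumptions are always in force. The third is used only where stated.

**Assumption 3.1.** There are $c_0<\infty$ and $r_0\in[1,\infty)$ such that $\rho(Z)\le c_0\|Z\|_{L^{r_0}}$ for all bounded $Z\ge0$.

**Assumption 3.2.** There is $K<\infty$ such that $P_{x,\xi,a'}\le KP_{x,\xi,a}$ for all $x,\xi,a,a'$.

**Assumption 3.3.** $P_{x,\xi,a}$ does not depend on $\xi$, and $C$ is Lipschitz in $\xi$.

### 3.6 The exponent

Let $p,p'$ be laws on a finite set. Let $Y\sim p$ and $Y'\sim p'$, and let $U$ be an independent uniform variable on $[0,1]$. For $\theta\in(0,\frac12]$, define
$$\Lambda_\theta(p'|p)=\sup\Big\{\rho\big(w(Y',U)\big):\ w\ge0\text{ bounded Borel},\ \|w(Y,U)\|_{L^{1/\theta}}\le1\Big\}\in[1,\infty].\tag{3.2}$$
The coefficient and the exponent of a game are
$$\Lambda(\theta)=\sup_{x,\xi,a,a'}\Lambda_\theta(P_{x,\xi,a'}|P_{x,\xi,a}),\qquad \gamma=\max\big\{\theta\in(0,\tfrac12]:\ \beta\Lambda(\theta)\le1\big\}.\tag{3.3}$$
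Taking $w$ to depend on $U$ alone gives, for bounded $Z\ge0$ and $\Lambda(\theta)<\infty$,
$$\rho(Z)\le\Lambda(\theta)\|Z\|_{L^{1/\theta}},\qquad\varphi(s)\le\Lambda(\theta)s^\theta.\tag{3.4}$$
The next lemma is proved in Appendix B.

**Lemma 3.4.** The maximum in (3.3) exists. Moreover, $\beta\Lambda(\theta)\le\beta^{1-\theta/\gamma}<1$ for $0<\theta<\gamma$.

## 4 Exploitabilities in $N$pGs and MFGs

Each recursion below is a monotone $\beta$-contraction in the supremum norm. It therefore has a unique bounded solution, with values in $[0,(1-\beta)^{-1}]$.

### 4.1 Exploitabilities in $N$pGs

Player $n$ faces a risk-averse decision process in which the randomization of the other players is part of the transition noise. Her score $J^n$ and her optimal values are defined by
$$J^n(h)=\sum_a\mathfrak p^n_h(a)\Big[C(x^n,\overline\delta_{\boldsymbol x},a)+\beta\rho\big(J^n(h\boldsymbol X'_{n,a})\big)\Big],$$
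$$Q^n(h,a)=C(x^n,\overline\delta_{\boldsymbol x},a)+\beta\rho\big(V^n(h\boldsymbol X'_{n,a})\big),\qquad V^n(h)=\min_aQ^n(h,a).$$
By monotonicity, $V^n$ is the lowest score she can obtain by changing her policy. Put $\Gamma^n=Q^n-V^n$. Her *total exploitability* is
$$\mathfrak R^n(\mathfrak P)=\sum_{t\ge1}\beta^{t-1}\,\mathbb E\big\langle\mathfrak p^n_{H_t},\Gamma^n(H_t,\cdot)\big\rangle .$$
This is the notion of [CJ23], with discount weights in place of $\bar c^{\,t}$.

We call $\mathfrak P$ a (subgame) *perfect equilibrium* if $J^n(h)=V^n(h)$ for all $n$ and $h$. Equivalently, every $\mathfrak p^n_h$ is supported on the minimizers of $Q^n(h,\cdot)$.

### 4.2 Exploitabilities in MFGs

For a bounded $\mathcal F_{t+1}$-measurable vector $(W(y))_{y\in\mathbb X}$, let $\rho^{x,a}_t(W)$ be $\rho$ applied to the law
$$\sum_yP_{x,\xi_t,a}(y)\,\mathbb P[W(y)\in\cdot\,|\,\mathcal F_t].$$
This is measurable: by Assumption 3.1, $\mathcal G\subset C[0,1]$, so $\mathcal G$ can be replaced by a countable dense subset. Define adapted processes by
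$$\overline Q_t(x,a)=C(x,\xi_t,a)+\beta\rho_t^{x,a}(\overline V_{t+1}),\qquad\overline V_t(x)=\min_a\overline Q_t(x,a),$$
$$\overline J_t(x)=\sum_a\overline{\mathfrak p}_t(a|x)\big[C(x,\xi_t,a)+\beta\rho^{x,a}_t(\overline J_{t+1})\big],$$
and put $\overline\Gamma_t=\overline Q_t-\overline V_t$. Note that $\overline J_t\ge\overline V_t$. The *total* and *end exploitabilities* of $\Psi$ are
$$\overline{\mathfrak R}(\Psi)=\sum_{t\ge1}\beta^{t-1}\,\mathbb E\langle\psi_t,\overline\Gamma_t\rangle,\qquad\overline{\mathcal R}(\Psi)=\mathbb E\langle\mathring\xi,\overline J_1-\overline V_1\rangle .$$

### 4.3 The outside player

The two models are linked by the optimal values of a player who observes the $N$pG and does not affect it:
$$\widetilde Q(h,x,a)=C(x,\overline\delta_{\boldsymbol x},a)+\beta\rho\big(\widetilde V(h\boldsymbol X',Y)\big),\qquad\widetilde V(h,x)=\min_a\widetilde Q(h,x,a).\tag{4.1}$$
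Here $Y\sim P_{x,\overline\delta_{\boldsymbol x},a}$ is independent of $\boldsymbol X'$. We put $\widetilde\Gamma=\widetilde Q-\widetilde V$ and
$$\Delta^n(h)=\max_a\big|Q^n(h,a)-\widetilde Q(h,x^n,a)\big|.$$

## 5 Approximation capability of mean field games

The first theorem applies to every scenario, whether or not it is an equilibrium. It is proved in Section 7.2.

**Theorem 5.1.** Suppose Assumptions 3.1 and 3.2. Let $\theta\in(0,\frac12]$ satisfy $\beta\Lambda(\theta)<1$. Then, for every $N$, every scenario and every history $h$,
$$\Big(\sum_{n=1}^N\Delta^n(h)^{1/\theta}\Big)^{\theta}\le C_\theta:=\frac{|\mathbb X|\sqrt K}{(1-\beta)(1-\beta\Lambda(\theta))}.$$

In a perfect equilibrium, therefore, at most $(2C_\theta/\varepsilon)^{1/\theta}$ players use an action that is more than $\varepsilon$ from optimal for the outside player. This holds at each history, however large $N$ is.

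The second theorem produces a mean field flow. It is proved in Section 7.3.

**Theorem 5.2.** Suppose Assumptions 3.1–3.3. There is $c$ such that, for every $N\ge8$ and every scenario $\mathfrak P$, some mean field flow $\Psi$ satisfies the following.

(a) $\operatorname{dist}(\mathfrak P,\Psi)\le cN^{-1/2}$.

(b) $\big|\overline{\mathfrak R}(\Psi)-\frac1N\sum_n\mathfrak R^n(\mathfrak P)\big|\le cN^{-\gamma}\ln N$.

(c) If $\mathfrak R^n(\mathfrak P)=0$ for all $n$, as in any perfect equilibrium, then $\overline{\mathcal R}(\Psi)\le cN^{-\gamma}\ln^2N$.

If $\beta\Lambda(\frac12)<1$, the bounds in (b) and (c) can be replaced by $cN^{-1/2}$.

**Remark 5.3.** Consider instead a finite horizon $T$, with $\beta\le1$ and $\Lambda(\theta)<\infty$. Iterating the one-step estimate of Section 7.2 gives the bound of Theorem 5.1 with $C_\theta$ replaced by $T|\mathbb X|\sqrt K\sum_{j=1}^{T-1}(\beta\Lambda(\theta))^j$. For the $L^1$-Lipschitz risk measures of [CJ23], one may take $\theta=\frac12$. For them, the slower exponent is invisible at any fixed horizon.

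## 6 Sharpness of the exponent

Let $\boldsymbol p=(p_a)_{a\in\mathbb A}$ be strictly positive laws on a finite signal set $\mathbb Y$, not all equal. A game is *driven by* $\boldsymbol p$ if its cost is Lipschitz in $\xi$ and, for some Borel map $F$,
$$P_{x,\xi,a}=\text{the law of }F(x,Y,U),\qquad Y\sim p_a,\quad U\text{ uniform and independent}.$$
Define $\gamma_{\boldsymbol p}$ as in (3.3), using $\Lambda_{\boldsymbol p}(\theta)=\max_{a,a'}\Lambda_\theta(p_{a'}|p_a)$.

Every game driven by $\boldsymbol p$ satisfies Assumptions 3.2 and 3.3. Composing test functions with $F$ shows that $\Lambda\le\Lambda_{\boldsymbol p}$, so its exponent is at least $\gamma_{\boldsymbol p}$.

**Theorem 6.1.** Suppose Assumption 3.1, and let $\gamma_{\boldsymbol p}<\theta\le\frac12$. There is a game driven by $\boldsymbol p$ with the following property. For all large $N$, it has a symmetric Markov perfect equilibrium $\mathfrak P$ such that every mean field flow $\Psi$ satisfies
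$$\operatorname{dist}(\mathfrak P,\Psi)+\min\big\{\overline{\mathfrak R}(\Psi),\overline{\mathcal R}(\Psi)\big\}\ge N^{-\theta}.$$

To combine the two directions, define the *capture error* of a game by
$$\mathcal E_N=\sup_{\mathfrak P}\ \inf_\Psi\big\{\operatorname{dist}(\mathfrak P,\Psi)+\overline{\mathcal R}(\Psi)\big\},$$
where $\mathfrak P$ ranges over the perfect equilibria of the $N$pG and $\sup\emptyset=0$.

**Corollary 6.2.** Under Assumption 3.1,
$$\inf_{\text{games driven by }\boldsymbol p}\ \liminf_{N\to\infty}\frac{\ln(1/\mathcal E_N)}{\ln N}=\gamma_{\boldsymbol p}.$$
The same holds with $\overline{\mathfrak R}$ in place of $\overline{\mathcal R}$, and with the supremum restricted to symmetric Markov perfect equilibria.

The proofs are in Sections 7.4–7.6.

**Remark 6.3.** Sharpness is a worst-case statement. The game in Theorem 6.1 depends on $\theta$ and contains players who are indifferent among their actions. We make no claim that the exponent is attained by generic or monotone games.

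## 7 Proofs

Section 7.1 contains the one-period estimate, from which Sections 7.2 and 7.3 derive the upper bounds. Sections 7.4–7.6 prove the lower bound.

### 7.1 The influence of one player on a risk evaluation

**Lemma 7.1.** Let $\theta\in(0,\frac12]$ satisfy $\Lambda(\theta)<\infty$. Let $\boldsymbol X$ have law $\bigotimes_nq^n$, and let $W:\mathbb X^N\times\mathbb X\to[0,B]$. For each $n$, let $Y^n$ be independent of $\boldsymbol X$, with law $p^n\le Kq^n$. Let $\boldsymbol X^{[n]}$ be $\boldsymbol X$ with its $n$-th entry replaced by $Y^n$, and set
$$I_n=\big|\rho\big(W(\boldsymbol X^{[n]},Y^n)\big)-\rho\big(W(\boldsymbol X,Y^n)\big)\big|.$$
Then $\big(\sum_nI_n^{1/\theta}\big)^\theta\le B|\mathbb X|K^\theta\Lambda(\theta)$.

*Proof.* Put $r=1/\theta\ge2$ and fix $u\in[0,B]$. Let
$$A_y=\{W(\boldsymbol X,y)>u\},\qquad\alpha_y=\mathbb P[A_y],\qquad\alpha^n_y=\mathbb P[A_y\,|\,X^n=y],$$
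with $\alpha^n_y=\alpha_y$ if $q^n(y)=0$. The two variables in $I_n$ exceed $u$ with probabilities
$$S_n=\sum_yp^n(y)\alpha^n_y\qquad\text{and}\qquad S'_n=\sum_yp^n(y)\alpha_y .$$
Put $s_n=S_n\vee S_n'$ and $b_{n,y}=p^n(y)|\alpha^n_y-\alpha_y|$. Below, terms with $b_{n,y}=0$ are read as zero. In all other terms, $s_n$, $p^n(y)$ and $\alpha_y$ are positive.

By concavity and (3.4), every $g\in\mathcal G$ satisfies
$$|g(S_n)-g(S_n')|\le\frac{g(s_n)}{s_n}|S_n-S_n'|\le\Lambda(\theta)\sum_ys_n^{\theta-1}b_{n,y}.\tag{7.1}$$
We have $b_{n,y}\le s_n$ and $p^n(y)\alpha_y\le s_n$. Since $r\ge2$,
$$\big(s_n^{\theta-1}b_{n,y}\big)^r=\frac{b_{n,y}^r}{s_n^{r-1}}\le\frac{b_{n,y}^2}{s_n}\le\frac{Kq^n(y)(\alpha^n_y-\alpha_y)^2}{\alpha_y}\le\frac{K\operatorname{Var}\big(\mathbb P[A_y|X^n]\big)}{\alpha_y}.$$
The variables $\mathbb P[A_y|X^n]-\alpha_y$ are the projections of $\mathbf 1_{A_y}$ onto mutually orthogonal subspaces of $L^2$. By Bessel's inequality, their variances sum to at most $\alpha_y$. Hence
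$$\sum_n\big(s_n^{\theta-1}b_{n,y}\big)^r\le K\qquad\text{for every }y\text{ and }u .$$
By (3.1), $I_n$ is at most the integral over $u\in[0,B]$ of the right side of (7.1). Minkowski's inequality in $y$ and $u$ completes the proof. ∎

### 7.2 Proof of Theorem 5.1

Put $r=1/\theta$, and let $\Delta^*=\sup_h(\sum_n\Delta^n(h)^r)^{1/r}$. This is finite because $N$ is fixed.

Fix $h$, and let $a_n$ attain the maximum in $\Delta^n(h)$. For every $\boldsymbol y\in\mathbb X^N$,
$$|V^n(h\boldsymbol y)-\widetilde V(h\boldsymbol y,y^n)|\le\Delta^n(h\boldsymbol y).$$
Lemma B.1(a) and the triangle inequality therefore give
$$\Delta^n(h)\le\beta\rho\big(\Delta^n(h\boldsymbol X'_{n,a_n})\big)+\beta I_n .$$
Here $I_n$ is as in Lemma 7.1, with
$$W(\boldsymbol y,y)=\widetilde V(h\boldsymbol y,y),\qquad q^n=q^n_h,\qquad p^n=P_{x^n,\overline\delta_{\boldsymbol x},a_n},\qquad B=(1-\beta)^{-1}.$$
The condition $p^n\le Kq^n$ follows from Assumption 3.2.

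The next states of the players other than $n$ can be realized as a function of $U$. Thus (3.2) gives, for every action $a$,
$$\rho\big(\Delta^n(h\boldsymbol X'_{n,a_n})\big)^r\le\Lambda(\theta)^r\,\mathbb E\big[\Delta^n(h\boldsymbol X'_{n,a})^r\big].$$
Averaging over $a\sim\mathfrak p^n_h$ replaces $\boldsymbol X'_{n,a}$ on the right by $\boldsymbol X'$, whose law does not depend on $n$. We can therefore sum over $n$ inside the expectation:
$$\Big(\sum_n\Delta^n(h)^r\Big)^{1/r}\le\beta\Lambda(\theta)\Big(\mathbb E\sum_n\Delta^n(h\boldsymbol X')^r\Big)^{1/r}+\beta\Lambda(\theta)\frac{|\mathbb X|K^\theta}{1-\beta}.$$
It follows that $\Delta^*\le\beta\Lambda(\theta)\Delta^*+|\mathbb X|\sqrt K/(1-\beta)$, which is the claim. ∎

### 7.3 Proof of Theorem 5.2

Take $\theta=\frac12$ if $\beta\Lambda(\frac12)<1$, and $\theta=\gamma(1-1/\ln N)$ otherwise. Put $r=1/\theta\le2/\gamma$ and $A=(1-\beta\Lambda(\theta))^{-1}$.

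In the first case, $A$ is a constant. In the second, $N^{-\theta}\le eN^{-\gamma}$, and Lemma 3.4 gives
$$A\le(1-\beta^{1/\ln N})^{-1}\le\frac{\ln N}{1-\beta}.$$
So it suffices to prove (a), then (b) with the bound $cAN^{-\theta}$, and (c) with the bound $cA^2N^{-\theta}$.

We use a standard consequence of Hoeffding's inequality. For $N$ independent variables on a fixed finite set, the $\ell^1$ distance between their empirical measure and its mean is $O(N^{-1/2})$ in every $L^q$ with $q<\infty$.

*Step 1: the flow.* For a history $h$ with last entry $\boldsymbol x$, let
$$\widetilde\psi_h=\frac1N\sum_n\delta_{x^n}\otimes\mathfrak p^n_h,$$
and let $a^*(h,x)$ minimize $\widetilde Q(h,x,\cdot)$. Set $\xi_h=\mathring\xi$ for histories of length one. Recursively, with $0/0=0$, define
$$\psi_h(x,a)=\frac{\xi_h(x)\wedge\overline\delta_{\boldsymbol x}(x)}{\overline\delta_{\boldsymbol x}(x)}\,\widetilde\psi_h(x,a)+\big(\xi_h(x)-\overline\delta_{\boldsymbol x}(x)\big)_+\mathbf 1_{\{a=a^*(h,x)\}}\tag{7.2}$$
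and $\xi_{h\boldsymbol y}=\sum_{x,a}\psi_h(x,a)P_{x,a}$.

In words, mass that can be matched with actual players imitates them, and the remaining mass acts as the outside player would. The state marginal of $\psi_h$ is $\xi_h$. Hence $\psi_t=\psi_{H_t}$ defines a mean field flow for $\mathcal F_t=\sigma(H_t)$, with arbitrary action kernels at states of zero mass.

Let $e(h)=\|\xi_h-\overline\delta_{\boldsymbol x}\|_1$. By (7.2), $\|\psi_h-\widetilde\psi_h\|_1=e(h)$. Markov kernels contract the $\ell^1$ norm, so
$$e(h\boldsymbol X')\le e(h)+\big\|\overline\delta_{\boldsymbol X'}-\mathbb E\overline\delta_{\boldsymbol X'}\big\|_1.\tag{7.3}$$
Thus $\|e(H_t)\|_{L^r}\le ctN^{-1/2}$. Also, $\mathbb E\|\psi^N_t-\widetilde\psi_{H_t}\|_1\le cN^{-1/2}$. Summing over $t$ proves (a).

*Step 2: the values.* By uniqueness, $\overline Q_t=\overline Q(H_t,\cdot,\cdot)$, where $\overline Q$ solves (4.1) with $C(x,\xi_h,a)$ as the cost. Let $\epsilon(h)=\max_{x,a}|\overline Q-\widetilde Q|(h,x,a)$, and let $L_C$ be the Lipschitz constant of $C$. Then
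$$\epsilon(h)\le L_Ce(h)+\beta\rho\big(\epsilon(h\boldsymbol X')\big).$$
By (7.3) and Assumption 3.1, $\rho(e(h\boldsymbol X'))\le e(h)+cN^{-1/2}$. So the finite number
$$s=\sup_h\Big[\epsilon(h)-\frac{L_C}{1-\beta}e(h)\Big]$$
satisfies $s\le\beta s+cN^{-1/2}$. Consequently,
$$\|\epsilon(H_t)\|_{L^r}\le ctN^{-1/2}.\tag{7.4}$$

*Step 3: total exploitability.* We have $|\overline\Gamma-\widetilde\Gamma|\le2\epsilon$ and $|\Gamma^n(h,a)-\widetilde\Gamma(h,x^n,a)|\le2\Delta^n(h)$. Therefore
$$\Big|\langle\psi_h,\overline\Gamma\rangle-\frac1N\sum_n\langle\mathfrak p^n_h,\Gamma^n\rangle\Big|\le2\epsilon(h)+\frac{e(h)}{1-\beta}+\frac2N\sum_n\Delta^n(h).$$
By Theorem 5.1 and Hölder's inequality, the last term is at most $2C_\theta N^{-\theta}$. Taking expectations and summing over $t$ proves (b).

*Step 4: end exploitability.* Suppose that all $\mathfrak R^n$ vanish. Then, almost surely, $\widetilde\Gamma(H_t,X^n_t,a)\le2\Delta^n(H_t)$ for every $a$ in the support of $\mathfrak p^n_{H_t}$. The second term of (7.2) is supported on the zeros of $\widetilde\Gamma$. Hence
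$$\langle\psi_t,\widetilde\Gamma^r\rangle\le\langle\widetilde\psi_{H_t},\widetilde\Gamma^r\rangle\le\frac{(2C_\theta)^r}{N}.$$
Together with (7.4), this gives $(\mathbb E\langle\psi_t,\overline\Gamma_t^r\rangle)^{1/r}\le c(A+t)N^{-\theta}$.

Let $G_t=\overline J_t-\overline V_t\ge0$. By subadditivity and (3.4),
$$G_t(x)\le\sum_a\overline{\mathfrak p}_t(a|x)\Big[\overline\Gamma_t(x,a)+\beta\Lambda(\theta)\Big(\sum_yP_{x,a}(y)\,\mathbb E[G_{t+1}(y)^r|\mathcal F_t]\Big)^{1/r}\Big].$$
Put $g_t=(\mathbb E\langle\xi_t,G_t^r\rangle)^{1/r}$. Since $\xi_{t+1}$ is $\mathcal F_t$-measurable, the inequalities of Jensen and Minkowski yield
$$g_t\le c(A+t)N^{-\theta}+\beta\Lambda(\theta)g_{t+1}.$$
The sequence $(g_t)$ is bounded. Iterating gives $\overline{\mathcal R}(\Psi)\le g_1\le cA^2N^{-\theta}$. ∎

### 7.4 Construction of the game

Fix $\theta'$ with $\gamma_{\boldsymbol p}<\theta'<\theta$. Fix an integer $M\ge2$ with $\varphi(1/M)<1$, which exists by Lemma B.1(b).

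**A rare event with high risk.** Since $\beta\Lambda_{\boldsymbol p}(\theta')>1$, there are actions, labeled $0$ and $1$, and a bounded $w\ge0$ such that the *marks* $Z^a=w(Y,U)$, $Y\sim p_a$, satisfy
$$\beta\rho(Z^1)>\|Z^0\|_{L^{1/\theta'}}>0 .$$
We may assume that $p_1\ne p_0$. Otherwise, replace $w$ by a function of $U$ with the same law, and let $1$ be any action whose signal law differs from $p_0$. By uniform approximation, we may also assume that $w$ takes finitely many values.

The laws $\nu_a$ of the marks have a common finite support $\mathbb S$. Choose $y^*\in\mathbb Y$ with $p_1(y^*)>p_0(y^*)$. Choose $\alpha\in(0,1)$ with
$$\varrho:=\frac{\alpha\beta\rho(Z^1)}{\|Z^0\|_{L^{1/\theta'}}}>1 .$$

For a function on $\mathbb S^\ell$, let $\rho^{(\ell)}$ apply $\rho$ under $\nu_1$ to the last coordinate, then to the previous one, and so on. This functional is monotone and sublinear. It maps the product $z_1\cdots z_\ell$ to $\rho(Z^1)^\ell$.

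As in the method of types, the product takes at most $(\ell+1)^{|\mathbb S|}$ values. By subadditivity, some nonempty level set $E=\{z_1\cdots z_\ell=b\}$, with $b>0$, satisfies
$$b\,\rho^{(\ell)}(\mathbf 1_E)\ge(\ell+1)^{-|\mathbb S|}\rho(Z^1)^\ell .$$
On the other hand, $b\,\nu_0^{\otimes\ell}(E)^{\theta'}\le\|Z^0\|^\ell_{L^{1/\theta'}}$. Hence
$$(\alpha\beta)^\ell\rho^{(\ell)}(\mathbf 1_E)\ge\varrho^\ell(\ell+1)^{-|\mathbb S|}\,\nu_0^{\otimes\ell}(E)^{\theta'}.\tag{7.5}$$
We fix $\ell$ so large that $\varrho^\ell(\ell+1)^{-|\mathbb S|}\ge M/(\beta^2p_0(y^*))$.

**Records.** A *record* is one of the symbols $\circ,\star,\dagger$, or a word over $\mathbb S$ of length less than $\ell$. Under action $a$, it evolves as follows.

- From $\circ$ it moves to $\star$.
- From $\star$ it moves to the empty word $\emptyset$ with probability $p_a(y^*)/M$, and otherwise to $\dagger$.
- From a word $s$ it moves to the longer word $sZ^a$. A word of length $\ell$ is replaced at once by $\circ$ if it lies in $E$, and by $\dagger$ otherwise.
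- The record $\dagger$ is absorbing. It means that probation is over.

A cycle from $\circ$ to $\circ$ takes $L=\ell+2$ periods. Under action $0$, it is completed with probability
$$\varpi=\nu_0^{\otimes\ell}(E)\,p_0(y^*)/M\in(0,1).$$

**Tolls.** We define values $d(s)$ and tolls $\tau(s,a)\in[0,1]$ backward along the cycle, starting from $d=\mathbf 1_E$ on $\mathbb S^\ell$. For words $s$ of length less than $\ell$, and for $\star$, put
$$f_a(s)=\beta\rho\big(d(sZ^a)\big),\qquad f_a(\star)=\beta\varphi\big(p_a(y^*)/M\big)\,d(\emptyset).$$
For each of these records $s$, let $a_s$ maximize $f_a(s)$, with $a_s=0$ whenever $0$ is a maximizer. Set
$$\tau(s,0)=\alpha\big(f_{a_s}(s)-f_0(s)\big),\qquad\tau(s,a_s)=0,\qquad\tau(s,a)=1\ \text{ for }a\notin\{0,a_s\},$$
$$d(s)=\tau(s,0)+f_0(s).$$
Finally, put $d(\dagger)=0$ and $\lambda:=d(\circ):=\beta d(\star)$. For $s\in\{\circ,\dagger\}$, put $\tau(s,a)=0$ and $f_a(s)=d(s)$ for all $a$.

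For words of length less than $\ell$ and for $\star$, we have $\alpha f_{a_s}(s)\le d(s)\le f_{a_s}(s)\le\beta$. The middle inequality is strict if $a_s\neq0$. Thus, for some $\mu>0$ and all these records,
$$\tau(s,a)+f_a(s)\ge d(s)+\mu\qquad(a\ne0).\tag{7.6}$$

Iterating $d\ge\alpha f_1$ gives $d(\emptyset)\ge(\alpha\beta)^\ell\rho^{(\ell)}(\mathbf 1_E)>0$. Also, $\lambda\ge\beta f_0(\star)\ge\beta^2d(\emptyset)p_0(y^*)/M$. Lemma B.1(c) and $\varphi(1/M)<1$ give $f_1(\star)>f_0(\star)$. Using (7.5) and the choice of $\ell$, we obtain
$$\varpi^{\theta'}\le\lambda<1,\qquad\tau(\star,0)>0,\qquad\min_a\tau(s,a)=0\ \text{ for every record }s.\tag{7.7}$$

**The game.** Each player is permanently a *worker* or a *voter*. In every period she receives a new coin $\zeta\in\{0,1\}$ with $\mathbb P[\zeta=1]=1/M$, independent of everything else.

- A worker's state is $(s,\zeta,\zeta^-)$: her record, her coin and her previous coin.
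- A voter's state is $(y,\zeta)$: the signal generated by her last action, and her coin.

The initial law gives mass $\frac12$ to each of $(\circ,0,0)$ and $(y^*,0)$. Write $[x]=\min\{1,x_+\}$, and define
$$z(\xi)=\frac{1}{p_1(y^*)-p_0(y^*)}\left(\frac{\xi(\text{voters with }y=y^*)}{\xi(\text{voters})\vee\frac14}-p_0(y^*)\right),$$
$$u(\xi)=[2z(\xi)-1],\qquad v(\xi)=[2-8z(\xi)].$$
When the voters mix actions $0$ and $1$, the next value of $z$ estimates the probability with which they played $1$.

Voters have zero cost. A worker's cost is
$$C\big((s,\zeta,\zeta^-),\xi,a\big)=u(\xi)\tau(s,a)+v(\xi)\zeta^- .$$
So the voters set the level of the tolls through $u$, and can penalize a coin value through $v$. The cost is Lipschitz in $\xi$, and it lies in $[0,1]$ because $uv=0$. The game is driven by $\boldsymbol p$ and does not depend on $N$.

### 7.5 Construction of the equilibrium

Fix $0<\varepsilon<(\theta-\theta')/3$.

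**Proposition 7.2.** For all large $N$, the game has a symmetric Markov perfect equilibrium, and there is $\sigma_1\in[N^{-\theta'-2\varepsilon},1]$, with the following property. With probability tending to one as $N\to\infty$, we have $u(\xi^N_2)\ge\sigma_1/2$ and every worker plays $0$ at time $2$.

*Proof.* Call a quantity *negligible* if it is $O(N^{-j})$ for every $j$, uniformly over the times and states considered. By Lemma B.1(a) and (b), changing a bounded variable on an event of negligible probability changes its risk by a negligible amount.

Let $J$ be the least integer with $N\varpi^J\le1$. Put
$$m=JL+1=O(\ln N),\qquad k=\lceil N^\varepsilon\rceil,$$
$$\delta=\beta^2\left[\varphi\Big(\frac1{M^2}\Big(1+\frac{M-1}{mk}\Big)\Big)-\varphi\Big(\frac1{M^2}\Big)\right].$$
Define $\sigma_t=\delta\lambda^{J-j}$ for $(j-1)L<t\le jL$ and $1\le j\le J$. Put $\sigma_t=0$ for $t\ge m$.

Lemma B.1(c) gives $\delta\ge c/(mk)$. By (7.7) and the minimality of $J$, $\lambda^{J-1}\ge N^{-\theta'}$. Hence, for large $N$,
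$$1\ge\sigma_t\ge\sigma_1\ge N^{-\theta'-2\varepsilon}\quad(t<m),\qquad N^{\varepsilon-1/2}=o(\sigma_1).\tag{7.8}$$

*Step 1: the voters.* At each time $t\ne m+1$, voters play $1$ with probability $(1+\sigma_{t+1})/2$, and $0$ otherwise.

At time $m+1$, let $n_0$ be the number of workers with record $\star$, and let $n_1$ be the number of these with $\zeta=1$. Let $R\in\{0,\dots,Mmk-1\}$ be the number of voters with $\zeta=1$, reduced modulo $Mmk$. This residue serves as a public lottery, in the spirit of the jointly controlled lotteries of [AM95]. The voters *convict* if
$$n_0\le mk\qquad\text{and}\qquad R<Mn_1+mk-n_0 .$$
In that case they all play $0$. Otherwise they play $0$ and $1$ with equal probabilities.

This policy depends only on time and the empirical measure. It is optimal because voters have no costs.

*Step 2: workers at times $t\ge m+1$.* From time $m+2$ on, the voters ignore the states. Since $\min_a\tau(s,a)=0$, a worker's Bellman operator at these times preserves the class of functions of her own coins and the voters' states. Her optimal value therefore belongs to this class.

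It follows that, for $t\ge m+1$, her action does not affect her continuation value. Any action with zero toll is optimal, and we prescribe one for each record. Write $V_t$ for a worker's optimal value at time $t$.

Suppose that there are at least $N/4$ voters. By Hoeffding's inequality, outside an event of negligible conditional probability, the next value of $v$ is $1$ after a conviction and $0$ after any other vote. So the supremum $b$ of $V_t-v(\xi)\zeta^-\ge0$, over $t\ge m+2$ and such configurations, satisfies $b\le\beta b+\text{negligible}$. Thus $b$ is negligible, and
$$V_{m+1}=v(\xi)\zeta^-+\beta\zeta\,\mathbf 1_{\{\text{convict}\}}+\text{negligible}.\tag{7.9}$$

*Step 3: good configurations.* For $t\le m$, let $\pi_t(s)$ be the probability that a worker who has record $s$ at time $t$, and always plays $0$, has record $\circ$ at time $m$. An empirical measure $\xi$ is *good at time $t$* if:

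1. there are at least $N/4$ voters;
2. every worker has a record that is reachable at time $t$, and $\Phi_t:=\sum_{\text{workers }n}\pi_t(s^n)\le tk$;
3. either $t=1$, or $|z(\xi)-(1+\sigma_t)/2|\le N^{\varepsilon-1/2}$.

For $t\ge2$ and large $N$, a good $\xi$ satisfies
$$v(\xi)=0,\qquad|u(\xi)-\sigma_t|\le2N^{\varepsilon-1/2}.\tag{7.10}$$

Suppose that $\xi$ is good at time $t<m$, and that all workers but at most one play $0$. We claim that the next empirical measure is good, except with negligible probability.

Condition 1 and reachability persist. Condition 3 follows from Hoeffding's inequality. The workers who play $0$ contribute to $\Phi_{t+1}$ a sum of independent $[0,1]$-valued variables with mean at most $tk$. The remaining worker contributes at most $1$. By Bernstein's inequality,
$$\mathbb P[\Phi_{t+1}>(t+1)k]\le\exp\Big(-\frac{(k-1)^2}{3mk}\Big),$$
which is negligible. This proves the claim.

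*Step 4: workers at times $t\le m$.* We define their policy backward in time. Suppose that the policies after time $t$ are fixed and symmetric Markov. Then $V_{t+1}$ is a function of the worker's own state and the empirical measure.

Let $\xi$ be an empirical measure at time $t$. Assign a mixed action to each occupied worker state. By Lemma B.1(b), each worker's $Q$-values are continuous in this assignment. Kakutani's theorem gives an assignment in which only minimizing actions are used. If $\xi$ is not good, we prescribe such an assignment.

If $\xi$ is good, we prescribe action $0$ to all workers. It remains to show that this is optimal. For the records $\circ$ and $\dagger$, the action affects neither the cost nor the transition. This settles the times $t=1$ and $t=m$.

For the other times, put
$$B_t=\beta^{m+2-t}\varphi(M^{-2}),\qquad\eta=\frac{3N^{\varepsilon-1/2}}{1-\beta},$$
$$D_t(s)=\sigma_td(s)\quad(t<m),\qquad D_m(\circ)=\delta,\qquad D_m(\dagger)=0 .$$
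We prove by backward induction on $t=m,\dots,2$ that, at good configurations, action $0$ is optimal and every worker with record $s$ satisfies
$$|V_t-B_t-D_t(s)|\le\eta.\tag{7.11}$$

*Step 5: the case $t=m$.* At a good configuration, all records are $\circ$ or $\dagger$. At time $m+1$ we will have $n_0=\Phi_m\le mk$.

The residue $R$ is independent of the workers' new coins. It is a binomial variable with at least $N/4$ trials, reduced modulo $q=Mmk$. For $0<j<q$,
$$\big|1-M^{-1}+M^{-1}e^{2\pi\mathrm ij/q}\big|^2=1-4M^{-1}(1-M^{-1})\sin^2(\pi j/q)\le1-c/q^2 .$$
So the nontrivial Fourier coefficients of $R$ have modulus at most $e^{-cN/q^2}$. As $\varepsilon<\frac16$, the law of $R$ is within negligible total variation distance of the uniform law.

If $R$ were exactly uniform, the probability of conviction given the workers' coins would be $(Mn_1+mk-n_0)/(Mmk)$. Condition on a given worker's new coin being $1$. The conditional mean of $Mn_1$ is $n_0$ if her record at time $m$ is $\dagger$, and $n_0+M-1$ if it is $\circ$. Hence, up to a negligible error,
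$$\mathbb P[\zeta=1,\ \text{convict}]=\frac1{M^2}\Big(1+\frac{M-1}{mk}\mathbf 1_{\{s=\circ\}}\Big).$$
Her cost at time $m$ is zero, and $v=0$ at time $m+1$ except with negligible probability. By (7.9) and Lemma B.1(b),
$$V_m=\beta^2\varphi\big(\mathbb P[\zeta=1,\ \text{convict}]\big)+\text{negligible}=B_m+D_m(s)+\text{negligible}.$$

*Step 6: the induction step.* Let $2\le t<m$ and let $\xi$ be good. Suppose that one worker, with record $s$, plays $a$, and that all other workers play $0$. Her next record $S'$ satisfies
$$\beta\rho\big(D_{t+1}(S')\big)=\sigma_tf_a(s).$$
Within a cycle, this is the definition of $f_a$. At the end of a cycle, it holds because $D_{t+1}(\circ)=\sigma_t$.

By Step 3, the induction hypothesis applies at time $t+1$ outside an event of negligible probability. With (7.10), her $Q$-value satisfies, for large $N$,
$$\Big|Q_t(a)-B_t-\sigma_t\big(\tau(s,a)+f_a(s)\big)\Big|\le2N^{\varepsilon-1/2}+\beta\eta+\text{negligible}\le\eta .$$
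By (7.8), $\sigma_t\mu>2\eta$ for large $N$. So (7.6) shows that action $0$ is strictly optimal whenever $s\notin\{\circ,\dagger\}$. Taking $a=0$ gives (7.11).

At every history, the prescribed actions now minimize the $Q$-values. We have therefore constructed a symmetric Markov perfect equilibrium.

Finally, $\Phi_1\le N\varpi^J\le1$, so $\xi^N_1$ is good with probability tending to one. By Step 3, so is $\xi^N_2$. Since $\sigma_2=\sigma_1$, the stated property follows from (7.8) and (7.10). ∎

### 7.6 Proofs of Theorem 6.1 and Corollary 6.2

*Proof of Theorem 6.1.* Let $\mathfrak P$ be the equilibrium of Proposition 7.2, and let $\Psi$ be any mean field flow.

The coins are uncontrolled and $\min_a\tau(s,a)=0$. So the mean field Bellman operator preserves the value processes that do not depend on a worker's record. Its fixed point $\overline V$ has this property too. Therefore, at every worker state $x=(s,\zeta,\zeta^-)$,
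$$\overline\Gamma_t(x,a)=u(\xi_t)\tau(s,a).\tag{7.12}$$

The measure $\xi_2$ charges exactly two worker states, $(\star,0,0)$ and $(\star,1,0)$. Each has mass at least $1/(2M)$, and together they have mass $\frac12$. Let $\Omega_0$ be the event that $u(\xi_2)\ge\sigma_1/4$ and that $\overline{\mathfrak p}_2(0|x)\ge\frac12$ at both states. Put $\omega=\sigma_1\tau(\star,0)/8$. By (7.12), at both states,
$$\overline J_2(x)-\overline V_2(x)\ge\sum_a\overline{\mathfrak p}_2(a|x)\overline\Gamma_2(x,a)\ge\omega\mathbf 1_{\Omega_0}.\tag{7.13}$$

Suppose that the event of Proposition 7.2 occurs and $\Omega_0$ does not. Then either $|u(\xi^N_2)-u(\xi_2)|\ge\sigma_1/4$, or $\psi_2$ gives mass at least $1/(4M)$ to a set that is null for $\psi^N_2$. Since $u$ is Lipschitz, both cases give $\|\psi^N_2-\psi_2\|_1\ge c_1\sigma_1$, for a constant $c_1>0$ of the game. Hence, uniformly in $\Psi$,
$$\mathbb P[\Omega_0^c]\le\frac{\operatorname{dist}(\mathfrak P,\Psi)}{\beta c_1\sigma_1}+o(1).$$

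Fix $\varepsilon_0>0$ with $\varphi(2\varepsilon_0)\le\frac12$; then $\varepsilon_0\le\frac14$. For large $N$, either $\operatorname{dist}(\mathfrak P,\Psi)\ge\beta c_1\varepsilon_0\sigma_1/2$, or $\mathbb P[\Omega_0^c]\le\varepsilon_0$. Assume the latter. Then (7.13) gives
$$\overline{\mathfrak R}(\Psi)\ge\beta\omega/4 .$$

By Markov's inequality, the event $\{\mathbb P[\Omega_0^c|\mathcal F_1]\le2\varepsilon_0\}$ has probability at least $\frac12$. By (7.13), $\overline V_2+\omega\le\overline J_2+\omega\mathbf 1_{\Omega_0^c}$ at both worker states. On that event, subadditivity gives, for $x=(\circ,0,0)$ and every $a$,
$$\rho_1^{x,a}(\overline J_2)\ge\rho_1^{x,a}(\overline V_2)+\omega-\omega\varphi(2\varepsilon_0)\ge\rho^{x,a}_1(\overline V_2)+\frac\omega2 .$$
Thus $\overline J_1(x)-\overline V_1(x)\ge\beta\omega/2$ there. Since $\mathring\xi(x)=\frac12$, we get $\overline{\mathcal R}(\Psi)\ge\beta\omega/8$.

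In all cases,
$$\operatorname{dist}(\mathfrak P,\Psi)+\min\{\overline{\mathfrak R}(\Psi),\overline{\mathcal R}(\Psi)\}\ge c\sigma_1\ge cN^{-\theta'-2\varepsilon}.$$
This exceeds $N^{-\theta}$ for large $N$. ∎

*Proof of Corollary 6.2.* Theorem 5.2 shows that the infimum is at least $\gamma_{\boldsymbol p}$, in every variant. If $\gamma_{\boldsymbol p}<\frac12$, the reverse inequality follows from Theorem 6.1 by letting $\theta\downarrow\gamma_{\boldsymbol p}$.

If $\gamma_{\boldsymbol p}=\frac12$, take a game driven by $\boldsymbol p$ with zero costs and with $\mathring\xi$ uniform on two states. Every scenario is a perfect equilibrium, and $\operatorname{dist}(\mathfrak P,\Psi)\ge\mathbb E\|\xi^N_1-\mathring\xi\|_1\ge cN^{-1/2}$. ∎

## Appendix A. Examples

### A.1 Expectation

By $L^q$ duality, $\Lambda_\theta(p'|p)=\|p'/p\|_{L^{1/(1-\theta)}(p)}$. Equivalently,
$$\ln\Lambda_\theta(p'|p)=\theta\,D_{1/(1-\theta)}(p'\|p),$$
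where $D_q$ is the Rényi divergence of order $q$. At $\theta=\frac12$, this gives $\Lambda_{1/2}(p'|p)^2=1+\chi^2(p'\|p)$.

Hence $\gamma_{\boldsymbol p}=\frac12$ exactly when $\beta^2\big(1+\max_{a,a'}\chi^2(p_{a'}\|p_a)\big)\le1$. Otherwise, $\gamma_{\boldsymbol p}$ is the root in $(0,\frac12)$ of
$$\theta\max_{a,a'}D_{1/(1-\theta)}(p_{a'}\|p_a)=\ln(1/\beta).$$

### A.2 Average value at risk

Here $\mathcal G$ consists of $g(s)=\min\{1,s/\kappa\}$. Hölder's inequality gives $\rho(Z)\le\kappa^{-\theta}\|Z\|_{L^{1/\theta}}$. So $\Lambda(\theta)\le(K/\kappa)^\theta$ under Assumption 3.2.

Equality holds if some likelihood ratio $p'/p$ equals $K$ on a set of $p'$-probability at least $\kappa$. Indeed, using $U$, take for $w$ the indicator of a part of this set with probability $\kappa$ under $p'$ and $\kappa/K$ under $p$.

For $\kappa\le\frac12$, this applies to $p_0=(K,1)/(K+1)$ and $p_1=(1,K)/(K+1)$, which proves the formula in Section 1. In the numerical example there, $K=11/9$ and $\chi^2=4/99$.

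### A.3 Mean and upper semideviation

Let $\rho(Z)=\mathbb EZ+b\|(Z-\mathbb EZ)_+\|_{L^r}$, with $b\in(0,1]$ and $2<r<\infty$. Then $\varphi(s)=s+b(1-s)s^{1/r}$, so $\Lambda(\theta)=\infty$ for $\theta>1/r$. Thus $\gamma\le1/r$, however impatient the players are. Since $\Lambda(1/r)\le(1+b)K^{1/r}$, equality holds for small $\beta$.

## Appendix B. Technical results

**Lemma B.1.** Let $Z$ and $Z'$ be bounded.

(a) $|\rho(Z)-\rho(Z')|\le\rho(|Z-Z'|)$. In particular, if $|Z-Z'|\le B$ everywhere and $|Z-Z'|\le\eta$ outside an event of probability $s$, then $|\rho(Z)-\rho(Z')|\le\eta+B\varphi(s)$.

(b) $s\le\varphi(s)\le c_0s^{1/r_0}$. If $Z,Z'\in[0,B]$ have laws at total variation distance at most $s$, then $|\rho(Z)-\rho(Z')|\le B\varphi(s)$.

(c) $\varphi(s')-\varphi(s)\ge(s'-s)(1-\varphi(s))$ for $0\le s\le s'\le1$.

(d) $\rho(Z)\le\rho(Z^q)^{1/q}$ for $Z\ge0$ and $q\ge1$.

*Proof.* Part (a) follows from monotonicity and subadditivity.

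The bounds on $\varphi$ in (b) follow from concavity and Assumption 3.1. Concavity also gives $|g(s_1)-g(s_2)|\le g(|s_1-s_2|)$. Inserting this in (3.1) proves the rest of (b).

For (c), concavity and $g(1)=1$ give $g(s')\ge g(s)+(s'-s)(1-g(s))$. The right side is nondecreasing in $g(s)$, so we may take the supremum over $g$.

For (d), apply $\rho$ to the inequality $Z\le t^{1-q}Z^q/q+t(1-1/q)$, and minimize over $t>0$. ∎

*Proof of Lemma 3.4.* Let $\theta_1<\theta_2$ and $q=\theta_2/\theta_1$. Lemma B.1(d) gives
$$\rho\big(w(Y',U)\big)\le\rho\big(w(Y',U)^q\big)^{1/q}\le\Lambda(\theta_2)^{1/q}\|w(Y,U)\|_{L^{1/\theta_1}}.$$
Hence $\Lambda(\theta_1)\le\Lambda(\theta_2)^{\theta_1/\theta_2}$.

By Assumptions 3.1 and 3.2, $\Lambda(\theta)\le c_0K^\theta$ for $\theta\le1/r_0$. Therefore $\Lambda(\theta)\to1$ as $\theta\to0$, and the set in (3.3) is nonempty. It contains its supremum because, for each bounded $w$, the inequality $\beta\rho(w(Y',U))\le\|w(Y,U)\|_{L^{1/\theta}}$ is preserved under limits in $\theta$.

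Finally, for $\theta<\gamma$ we have $\Lambda(\theta)\le\Lambda(\gamma)^{\theta/\gamma}\le\beta^{-\theta/\gamma}$. ∎

## Appendix C. Glossary of notations

| Notation | Meaning | Section |
|---|---|---|
| $\mathfrak P$, $\Psi$ | $N$-player scenario, mean field flow | 3.2, 3.4 |
| $\rho$, $\varphi$ | Risk measure, risk of an indicator | 3.3 |
| $K$ | Bound on likelihood ratios | 3.5 |
| $\Lambda(\theta)$, $\gamma$ | Coefficient and exponent | 3.6 |
| $Q^n$, $\overline Q$, $\widetilde Q$ | Values of player $n$, the mean field player and the outside player | 4 |
| $\mathfrak R^n$, $\overline{\mathfrak R}$, $\overline{\mathcal R}$ | Total exploitabilities, end exploitability | 4 |
| $\mathcal E_N$ | Capture error | 6 |
| $\tau$, $\lambda$, $\varpi$ | Tolls, value and probability of a probation cycle | 7.4 |
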